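# Removing the Factor $1/\gamma$ from Iterative Bregman Projections by Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic Kullback–Leibler (KL) projections solve a linear program with entropic regularization $\gamma$ at the dual rate $O(1/(\gamma k))$, and Sinkhorn's algorithm does need order $1/\gamma$ sweeps. The iteration depends, however, on how the program is lifted to more variables and split into blocks. We ask whether a better lift can remove the factor $1/\gamma$.

We show that every bounded, strictly feasible linear program has a lift on which unmodified cyclic KL projections, run at a fixed $\gamma$, reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps. The lift is independent of the cost and of $\gamma$, and its projections reduce to scalar equations. For the $n\times n$ assignment problem it has $O(n^4)$ variables and needs $O(n^4\log(n\|C\|_\infty/\varepsilon))$ sweeps.

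Such a lift cannot have the non-expansive sweep map used in robust analyses. Every non-expansive lift of the assignment problem of size below $\exp(n^{1/3-o(1)})$ needs $\Omega(1/\gamma)$ sweeps. The proof combines monotone circuit complexity with a dichotomy between $\log(1/\gamma)$ and $1/\gamma$ sweeps. The dichotomy also shows that flow-Sinkhorn converges in $O(\log(1/\varepsilon))$ sweeps whenever one vertex separates the sources from the sinks.

## 1 Introduction

Iterative Bregman projections (Bregman, 1967; Csiszár, 1975) are the common form of Sinkhorn's algorithm and of its many relatives (Cuturi, 2013; Benamou et al., 2015). They act on a formulation of a problem, and one problem has many formulations. Peyré (2026) exploits this freedom: by duplicating the variables of a flow problem, he obtains the flow-Sinkhorn algorithm for the Wasserstein-1 distance on graphs. This paper asks how much such reformulations can gain. Does the factor $1/\gamma$ in the running time belong to the linear program, or to the way it is written?

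**Split linear programs.** Let $A=(A_1;\dots;A_J)\in\mathbb R^{m\times d}$ and $b=(b_1;\dots;b_J)$, and set $\mathcal C_j=\{x\in\mathbb R^d_+:A_jx=b_j\}$. We assume that $P=\bigcap_j\mathcal C_j$ contains a positive vector. Given a cost $C$, a reference $z>0$ and $\gamma>0$, consider

$$F_0^\star=\min_{x\in P}\langle C,x\rangle,\qquad F_\gamma^\star=\min_{x\in P}\ \langle C,x\rangle+\gamma\,\mathrm{KL}(x|z),$$

where $\mathrm{KL}(x|z)=\sum_i (x_i\log(x_i/z_i)-x_i+z_i)$ and $F_0^\star$ is assumed finite. A *sweep* applies the KL projections onto $\mathcal C_1,\dots,\mathcal C_J$ in turn.

**Rates at small regularization.** For fixed $\gamma$ the convergence is linear (Luo and Tseng, 1992), at a rate that can degrade exponentially in $1/\gamma$. For optimal transport, polynomial bounds are due to Altschuler et al. (2017) and Dvurechensky et al. (2018). Peyré (2026) extends the robust dual rate $O(1/(\gamma k))$ to general splits, using non-expansiveness of the sweep map to bound the dual iterates. For a fixed transport problem, Wang (2026) shows that $O(1/\gamma)$ Sinkhorn sweeps bring the dual gap to $\tilde O(\gamma)$, and that this order is sharp. All these results take the formulation as given.

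**Coordinate ascent at zero temperature.** For $\gamma=0$, dual block-coordinate ascent can stop at non-optimal points. Werner et al. (2020) and Dlask and Werner (2020) characterize these points by constraint propagation, and Voráček and Werner (2024) prove convergence to a fixed point for several such schemes. Our notion of a trap comes from this literature. What we add is the behaviour at $\gamma>0$, where some traps hold the iterates for $1/\gamma$ sweeps and others repel them exponentially fast. The idea of limiting local propagation by monotone circuit lower bounds is due to Afrati et al. (1995) and Feder and Vardi (1998).

**Varying the regularization.** The usual remedy for small $\gamma$ is to change the algorithm. Examples are $\varepsilon$-scaling (Bertsekas, 1988; Schmitzer, 2019), restarted smoothing (Nesterov, 2005; Gilpin et al., 2012), and smoothing tied to the duality gap (Savchynskyy et al., 2012). We borrow from them the principle that the smoothing should be comparable to the current gap. Here that adjustment is made by the KL projections themselves, through the multiplier of one redundant constraint.

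**Contributions.** Theorem 3.1 constructs a lift on which the number of sweeps is logarithmic in $1/\gamma$. Theorem 4.1 gives the dichotomy for non-expansive splits, and Theorem 4.2 derives a lower bound for all non-expansive lifts of the assignment problem. For that problem, the worst case over costs is as follows.

| Formulation | Size | Sweeps as $\gamma\to0$ |
|---|---|---|
| Sinkhorn (Wang, 2026) | $O(n^2)$ | $\Theta(1/\gamma)$ |
| Any non-expansive lift (Theorem 4.2) | below $\exp(n^{1/3-o(1)})$ | $\Omega(1/\gamma)$ |
| Thermostat lift (Theorem 3.1) | polynomial | $O(\log(1/\gamma))$ |

Section 5 applies both results to transport on graphs. We count exact projections throughout. The lift is not proposed as a competitor to fast minimum-cost flow algorithms (Chen et al., 2022).

## 2 Iterative KL Projections on Lifts

**Dual ascent.** For $u\in\mathbb R^m$, define

$$\sigma(u)=C-A^\top u,\qquad x(u)=z\,e^{-\sigma(u)/\gamma},\qquad F_\gamma(u)=\langle b,u\rangle+\gamma(\|z\|_1-\|x(u)\|_1).$$

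The projection of $x=x(u)$ onto $\mathcal C_j$ is $x^+=x(u^+)$, where $u^+$ maximizes $F_\gamma$ over the block $u_j$. We write $u^{(k)}$ for the iterate after $k$ sweeps, and $\Delta_k=F_\gamma^\star-F_\gamma(u^{(k)})$.

Let $x_0$ and $x_\gamma$ solve the unregularized and regularized problems. We use the following standard relations, in which $\bar x\in\mathcal C_j$ is arbitrary:

$$F_\gamma(u^+)-F_\gamma(u)=\gamma\,\mathrm{KL}(x^+|x),\qquad \mathrm{KL}(\bar x|x)=\mathrm{KL}(\bar x|x^+)+\mathrm{KL}(x^+|x),\tag{1}$$

$$F_\gamma^\star-F_\gamma(u)=\gamma\,\mathrm{KL}(x_\gamma|x(u)),\qquad 0\le F_\gamma^\star-F_0^\star\le\gamma\,\mathrm{KL}(x_0|z).\tag{2}$$

**Definition 2.1 (Lift).** A lift of $P$ consists of a split polyhedron $\tilde P=\bigcap_j\tilde{\mathcal C}_j\subset\mathbb R_+^{\tilde d}$ containing a positive vector, a positive reference vector, and an entrywise nonnegative matrix $\Pi$ with $\Pi\tilde P=P$. None of these depends on $C$ or $\gamma$. The projections are run on $\tilde P$ with cost $\Pi^\top C$, starting from the zero dual vector.

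A lift has the same value $F_0^\star$ as the original program. When a lift is used, $F_\gamma$ and $\Delta_k$ refer to the lifted problem.

**The sweep map.** Let $\Psi$ send $\log x$ to the logarithm of the vector obtained from $x$ after one sweep. This map depends only on the blocks.

**Definition 2.2 (Non-expansive split).** Set

$$\Lambda_k=\sup\left\{\frac{\|\Psi^k(a)-\Psi^k(a')\|_\infty}{\|a-a'\|_\infty}:\ 0\ne a-a'\in\operatorname{range}A^\top\right\}.$$

We call the split non-expansive if $\sup_k\Lambda_k<\infty$.

This property does not depend on the norm. It holds if the hypothesis of Peyré (2026, Proposition 4.1), which concerns only the first block of multipliers, holds for every cost. Indeed, a single projection is Lipschitz in logarithmic coordinates, because its Jacobian $I-A_j^\top(A_jXA_j^\top)^+A_jX$ is bounded over all positive diagonal $X$ (Stewart, 1989). In particular, Sinkhorn and flow-Sinkhorn are non-expansive.

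## 3 Logarithmic Convergence on the Thermostat Lift

In this section $P=\{x\in[0,1]^d:Ax=b\}$, and $P$ meets $(0,1)^d$. Every bounded program of Section 1 takes this form after rescaling.

**Definition 3.1 (Margin).** A number $\delta>0$ is a margin if every face of $[0,1]^d$ that contains a point at Euclidean distance less than $\delta$ from all the sets $\{A_jx=b_j\}$ meets $P$.

A margin exists because the cube has finitely many faces, each compact. Fix an integer $L\ge 2J\sqrt d/\delta$ and set

$$\Xi=\{0,\tfrac1L,\dots,1\},\qquad \omega(\xi)=2-\xi^2,\qquad \eta=\frac1{4L^2},\qquad \zeta=\frac{2d(L+1)^3}{\eta}.$$

**The lift.** Replace each $x_i$ by a measure $(y_{i\xi})_{\xi\in\Xi}$, and add one variable $s\ge0$ of zero cost. Write

$$(\Pi y)_i=\sum_\xi\xi\,y_{i\xi},\qquad \rho_i=\sum_\xi y_{i\xi},\qquad \rho=\frac1d\sum_i\rho_i.$$

The blocks are

$$\begin{aligned}
\tilde{\mathcal C}_1&:\quad \rho_i=1\ \ \forall i, && A_1\Pi y=b_1,\\
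\tilde{\mathcal C}_j&:\quad \rho_i=\rho\ \ \forall i, && A_j\Pi y=\rho\, b_j\qquad(2\le j\le J),\\
\tilde{\mathcal C}_{J+1}&:\quad \rho_i=\rho\ \ \forall i, && \textstyle\sum_{i,\xi}\omega(\xi)\,y_{i\xi}=\eta s.
\end{aligned}$$

The reference is $1/(L+1)$ for each $y_{i\xi}$ and $\zeta$ for $s$. Every point of $[0,1]$ is the mean of a probability on $\Xi$, with full support if the point is interior. Hence this is a lift of $P$.

The last equation only defines $s$, so it does not restrict $y$. Its multiplier $\lambda$ acts as a second, self-adjusting temperature, and we call the construction the *thermostat lift*. Define

$$G(u,\lambda)=\langle b,u\rangle-\gamma\sum_{i=1}^d\log\Big(\frac1{L+1}\sum_{\xi\in\Xi}e^{(\lambda\omega(\xi)-\sigma_i(u)\xi)/\gamma}\Big).$$

This function is concave, and $-\partial_\lambda G\in[d,2d]$.

**Proposition 3.1 (The lifted projections).** After each projection, the iterate is described by $(u,\lambda,t)\in\mathbb R^{m+2}$, with

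$$\rho=e^{(t-G(u,\lambda))/(d\gamma)},\qquad s=\zeta e^{-\eta\lambda/\gamma},\qquad F_\gamma=t+\gamma(d+\zeta-d\rho-s).\tag{3}$$

Block 1 maximizes $G$ over $u_1$ and then sets $t=G$. Block $j\in\{2,\dots,J\}$ maximizes $G$ over $u_j$. Block $J+1$ solves $-\rho\,\partial_\lambda G=\eta s$ for $\lambda$. Each block leaves the other parameters unchanged.

Suppose that the rows within each $A_j$ have disjoint supports, which can always be arranged by taking one row per block. A sweep then consists of $m+1$ monotone scalar equations.

**Theorem 3.1 (Logarithmic number of sweeps).** Let $C\in\mathbb R^d$, $0<\varepsilon\le\|C\|_1$ and $\gamma=\eta\varepsilon/(40\zeta)$. On the thermostat lift,

$$\Delta_k\le\varepsilon\quad\text{and}\quad|F_0^\star-F_\gamma(u^{(k)})|\le\varepsilon\qquad\text{for all }k\ge 420\,L^2\log\frac{8L\|C\|_1}{\varepsilon}.$$

**Proof sketch.** Up to a discretization error, $G$ is the dual of a quadratic regularization of strength $\lambda$. Blocks $2,\dots,J$ are homogeneous, so their gain in $G$ does not enter the dual value $t$. The last block converts that gain into a larger $\lambda$, and leaves a surplus of about $d\eta\lambda$ for block 1 to add to $t$.

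If the gap exceeds $4d\lambda$, the margin forces a gain large enough for $\lambda$ to grow geometrically. Otherwise the surplus is a fixed fraction of the gap. Each case occurs $O(\eta^{-1}\log(1/\gamma))$ times. Appendix A gives the complete proof.

## 4 Traps and Non-expansive Lifts

We now show that a small lift can only be this fast by being unstable. We return to the general setting of Section 1.

**Definition 4.1 (Trap).** A set $S$ of coordinates is *consistent* if each $\mathcal C_j$ contains a vector with support exactly $S$. A *trap* is a vector $u$ such that $\sigma(u)\ge0$, $\sigma(u)$ vanishes on some consistent set, and $\langle b,u\rangle<F_0^\star$.

**Theorem 4.1 (Trap dichotomy).** Fix the blocks, $C$, $z$, and a starting point $u^{(0)}$ with $\sigma(u^{(0)})\ge0$. There is a constant $M$ such that the following hold for all $\gamma\in(0,1]$ and all $k$.

(a) If $u^{(0)}$ is a trap, then

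$$\Delta_k\ \ge\ F_0^\star-F_\gamma(u^{(k)})\ \ge\ F_0^\star-\langle b,u^{(0)}\rangle-M\gamma\sum_{l=0}^k(1+\Lambda_l).$$

(b) If there is no trap and the linear program has a bounded solution set, then $\Delta_k\le M(e^{-k/M}+\gamma)$.

Consider a non-expansive split with bounded solution set. Either the gap reaches $O(\gamma)$ in $O(\log(1/\gamma))$ sweeps from every dual feasible start, or it stays bounded below for $\Omega(1/\gamma)$ sweeps from some such start.

Without non-expansiveness, a trap can repel. When maximizing $u_1+u_2$ under $u_1\le2u_2$, $u_2\le2u_1$ and $u\le1$, coordinate ascent is stuck at the origin, but it moves away geometrically from nearby interior points.

**Proof sketch.** For (a), Hoffman's lemma gives an approximate orbit that stays on the face of the trap, with an error $O(\gamma)$ per sweep. The true orbit follows it up to the factors $\Lambda_l$. For (b), if $d+1$ sweeps gain little, the sets of nearly tight constraints decrease and then stabilize at a consistent set. Since there is no trap, the iterate is nearly optimal. See Appendix B.

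**The size of a lift.** A lower bound must charge for the complexity of the blocks, since a single block solves the problem in one projection. We charge only for tracking zeros.

**Definition 4.2 (Size).** The *propagation map* of a block takes a set $T$ of coordinates. It returns a bit saying whether the block contains a vector supported in $T$, together with the union of the supports of all such vectors. The *size* of a lift is its number of variables, plus its number of blocks, plus the number of AND and OR gates needed to compute all its propagation maps.

A block whose rows have disjoint supports needs $O(\tilde d)$ gates. Indeed, a row with nonzero right-hand side is solvable exactly when $T$ contains a variable whose coefficient has the same sign, and it then keeps all its variables in $T$. A homogeneous row keeps them exactly when both signs occur in $T$.

**Theorem 4.2 (Non-expansive lifts are slow).** There is a function $N(n)=\exp(n^{1/3-o(1)})$ with the following property. For every lift of size at most $N(n)$ of the polytope of $n\times n$ doubly stochastic matrices, there are a cost $C\in\{0,1\}^{n\times n}$ and a constant $M$ such that

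$$\Delta_k\ \ge\ 1-M\gamma\sum_{l=0}^k(1+\Lambda_l)\qquad\text{for all }k\text{ and all }\gamma\in(0,1].$$

In particular, a non-expansive lift of this size needs $\Omega(1/\gamma)$ sweeps to reach $\Delta_k\le1/2$. If $O(\log(1/\gamma))$ sweeps suffice, then $\max_{l\le k}\Lambda_l$ grows exponentially in $k$.

**Proof sketch.** Give cost $0$ to the edges of a bipartite graph and cost $1$ to the other pairs. If the starting point were never a trap, iterating the propagation maps would decide whether the graph has a perfect matching. This would contradict the monotone circuit lower bound of Cavalar et al. (2025), which strengthens that of Razborov (1985). See Appendix C.

## 5 Assignment and $W_1$ on Graphs

**The flow formulation.** Take a connected graph with $n$ vertices and $p$ arcs, each edge giving two opposite arcs of length $w_e>0$. Let $q\ne0$ be a difference of two probability vectors. *Sources* and *sinks* are the vertices with $q_i>0$ and $q_i<0$, respectively.

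The distance $W_1$ is the minimum of $\frac12\langle w,f+g\rangle$ over $f,g\in\mathbb R_+^p$, subject to the two blocks

$$\sum_{e\text{ leaving }i}f_e-\sum_{e\text{ entering }i}g_e=q_i\ \ \forall i,\qquad\qquad f=g.\tag{4}$$

Flow-Sinkhorn is the cyclic projection method for (4). The complexity bound stated for it by Peyré (2026) scales as $\varepsilon^{-4}$.

**Corollary 5.1 (Polynomial thermostat lifts).** For small $\varepsilon$, a thermostat lift reaches additive accuracy $\varepsilon$ within:

1. $O(n^4\log(n\|C\|_\infty/\varepsilon))$ sweeps for the $n\times n$ assignment problem, with $O(n^4)$ variables and polynomial size in the sense of Definition 4.2;
2. $O(Q^2np^2\log(Qp\|w\|_\infty/\varepsilon))$ sweeps for $W_1$ with arbitrary lengths and masses that are multiples of $1/Q$;
3. $\mathrm{poly}(n,Q)\log(1/\varepsilon)$ sweeps for $W_1$ with arbitrary masses and integer lengths at most $Q$.

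**Flow-Sinkhorn itself.** The dichotomy also identifies instances that need no further lifting.

**Theorem 5.1 (When flow-Sinkhorn is fast).**

(a) Suppose that some vertex lies on every path from a source to a sink, endpoints included. Then for all positive lengths there is a constant $M$ such that flow-Sinkhorn, started at $0$, satisfies $\Delta_k\le M(e^{-k/M}+\gamma)$ for all $\gamma\le1$. With $\gamma\asymp\varepsilon$, it reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps.

(b) Suppose that there is no such vertex, and that $q$ has nonzero sum on every nonempty proper subset of its support. Then some lengths admit a trap, from which the gap stays bounded below for $\Omega(1/\gamma)$ sweeps.

Part (a) covers a single source or a single sink on any graph. It also covers a line graph with the two measures supported at opposite ends, the geometry of the first benchmark in Peyré (2026). The constant $M$ depends on the instance.

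**Proof sketch.** For the corollary, total unimodularity gives an inverse polynomial margin. For the theorem, a consistent set of tight arcs is acyclic. It therefore joins every source to the separating vertex, and that vertex to every sink. If there is no such vertex, Menger's theorem gives two disjoint paths, which extend to a trap. See Appendix D.

## Conclusion

The factor $1/\gamma$ in the cost of iterative Bregman projections is a property of the formulation, and a lift removes it for every bounded, strictly feasible linear program. For the assignment problem, a lift of polynomial size can do so only by giving up non-expansiveness. The number of sweeps on the thermostat lift is quadratic in the inverse margin, so its bound is only pseudo-polynomial for general transport data. We do not know whether another lift makes this dependence logarithmic as well.

## A Proof of the logarithmic rate

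**Proof of Proposition 3.1.** Let $u_j$ be the multiplier of the equation involving $A_j$. Let $\lambda$ be that of $\sum\omega(\xi)y_{i\xi}-\eta s=0$, and $\alpha_i$ that of $\rho_i=1$. The lifted primal iterate satisfies

$$\gamma\log\big((L+1)y_{i\xi}\big)=\lambda\omega(\xi)-\sigma_i(u)\xi+c_i,\qquad s=\zeta e^{-\eta\lambda/\gamma},$$

where $c_i$ collects the terms coming from the masses. The equations $\rho_i-\rho=0$ contribute terms that sum to zero over $i$. Hence $\sum_ic_i=\sum_i\alpha_i-\sum_{j\ge2}\langle b_j,u_j\rangle$.

Let $t$ be the linear part of the lifted dual objective, so that

$$t=\sum_i\alpha_i+\langle b_1,u_1\rangle=\sum_ic_i+\langle b,u\rangle.$$

Only block 1 changes $t$. After any projection all the $\rho_i$ equal $\rho$. Summing $\gamma\log\rho_i$ over $i$ then gives $d\gamma\log\rho=t-G$, which proves (3).

Moreover, $\nabla_uG=b-A\Pi y/\rho$ and $\partial_\lambda G=-\sum_{i,\xi}\omega(\xi)y_{i\xi}/\rho$. The constraints of each block are therefore the stated conditions. The last one expresses the minimization of the strictly convex function $\lambda\mapsto d\rho+s$. ∎

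For $k\ge0$, let $(u_k,\lambda_k,t_k)$ be the state just after block 1 of sweep $k+1$. From here on, a subscript $k$ on $u$ denotes this state. Then $\lambda_0=0$ and $t_k=G(u_k,\lambda_k)$. Let $u_k'$ be the vector obtained after blocks $2,\dots,J$, and set

$$g_k=G(u_k',\lambda_k)-t_k\ge0,\qquad \ell=\log(L+1).$$

**Lemma A.1 (Thermostat recursion).** There are $\omega_k\in[1,2]$ and $B_k\in[3\ell,4\ell]$ such that

$$(\omega_k+\eta)\lambda_{k+1}=\omega_k\lambda_k+g_k/d+\gamma B_k,\qquad t_{k+1}\ge t_k+d\eta\lambda_{k+1}-4d\gamma\ell.\tag{5}$$

In particular, $\lambda_1\ge\gamma\ell$ and $\lambda_{k+1}\ge\lambda_k/(1+\eta)$.

*Proof.* Let $W=-\partial_\lambda G(u_k',\lambda_{k+1})\in[d,2d]$ and $B_k=\log(\eta\zeta/W)\in[3\ell,3\ell+\log2]$. Taking logarithms in $\rho W=\eta s$ and using (3) gives

$$G(u_k',\lambda_{k+1})=t_k+d\eta\lambda_{k+1}-d\gamma B_k.$$

By the mean value theorem, the left side equals $t_k+g_k-d\omega_k(\lambda_{k+1}-\lambda_k)$ for some $\omega_k\in[1,2]$. It is also at most $t_{k+1}$, because block 1 increases $G$. ∎

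**Lemma A.2 (A large gap forces a gain).** If $k\ge1$ and $F_0^\star-t_k>4d\lambda_k$, then $g_k/d\ge3\eta\lambda_k-\gamma\ell$.

*Proof.* Fix $\lambda=\lambda_k>0$ and omit it from $G$. Set

$$\mathcal L(\xi,u)=\langle b,u\rangle+\langle\sigma(u),\xi\rangle-\lambda\sum_i\omega(\xi_i),\qquad \bar G(u)=\min_{\xi\in[0,1]^d}\mathcal L(\xi,u),$$

and let $\xi(u)$ be the minimizer. Restricting a coordinate to $\Xi$ costs at most $\lambda/(4L^2)=\eta\lambda$. Replacing its minimum by the soft minimum in $G$ adds between $0$ and $\gamma\ell$. Thus

$$\bar G\le G\le\bar G+E,\qquad E=d(\eta\lambda+\gamma\ell).$$

Let $v^1=u_k,v^2,\dots,v^J=u_k'$ be the vectors after blocks $1,\dots,J$. Let $\hat v^j$ maximize $\bar G$ over block $j$, with the other blocks as in $v^j$. It exists because it is a multiplier of a feasible, linearly constrained quadratic program. The point $\hat\xi^j=\xi(\hat v^j)$ satisfies $A_j\hat\xi^j=b_j$.

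Take $v=v^j$, or $v=v^{j-1}$ if $j\ge2$. Then $v$ differs from $\hat v^j$ only in block $j$, so

$$\mathcal L(\hat\xi^j,v)=\bar G(\hat v^j)\le G(\hat v^j)\le G(v^j).$$

Strong convexity of $\mathcal L$ in $\xi$ gives

$$\lambda\|\hat\xi^j-\xi(v)\|_2^2\le\mathcal L(\hat\xi^j,v)-\bar G(v)\le G(v^j)-G(v)+E\le g_k+E.$$

By the triangle inequality, $\xi=\xi(u_k)$ lies within $r=2J\sqrt{(g_k+E)/\lambda}$ of every $\hat\xi^j$.

Suppose that $r<\delta$. The smallest face of the cube containing $\xi$ then contains some $x\in P$. We have $x_i=\xi_i$ unless $0<\xi_i<1$, and in that case $|\sigma_i(u_k)|=2\lambda\xi_i\le2\lambda$. Therefore

$$F_0^\star\le\langle b,u_k\rangle+\langle\sigma(u_k),x\rangle\le\langle b,u_k\rangle+\langle\sigma(u_k),\xi\rangle+2d\lambda\le\bar G(u_k)+4d\lambda\le t_k+4d\lambda,$$

contrary to the hypothesis. Hence $r\ge\delta$, which gives $g_k+E\ge\lambda\delta^2/(4J^2)\ge4d\eta\lambda$. ∎

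**Proof of Theorem 3.1.** Note that $\zeta\ge4d\ell$ and $2\gamma\zeta=\eta\varepsilon/20$. A feasible lifted point has $s\le2d/\eta\le\zeta$, so its KL divergence from the reference is at most $d\ell+\zeta$. By (2),

$$0\le F_\gamma^\star-F_0^\star\le2\gamma\zeta.\tag{6}$$

Let $D_k$ be the gap at the state $(u_k,\lambda_k,t_k)$. It is non-increasing, and $\Delta_{k+1}\le D_k$. At this state $\rho=1$ and $\lambda_k\ge0$, so (3) places the dual value in $[t_k,t_k+\gamma\zeta]$. With (5) and (6), this gives

$$F_0^\star-t_k\ge D_k-\frac{\eta\varepsilon}{20},\qquad D_k-D_{k+1}\ge d\eta\lambda_{k+1}-\frac{\eta\varepsilon}{20}.\tag{7}$$

Since $t_0\ge G(0,0)\ge\sum_i\min(C_i,0)$, we have $F_0^\star-t_0\le\|C\|_1$ and $D_0\le2\|C\|_1$.

Suppose that $D_k\ge\varepsilon$ for some $k\ge1$. Each index $l\in\{1,\dots,k-1\}$ is of one of two kinds.

- *Heating:* $F_0^\star-t_l>4d\lambda_l$. Lemma A.2 and (5) give $(\omega_l+\eta)\lambda_{l+1}\ge(\omega_l+3\eta)\lambda_l$, so $\lambda_{l+1}\ge(1+\eta/3)\lambda_l$.
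- *Progress:* $F_0^\star-t_l\le4d\lambda_l$. By (7), $\lambda_l\ge D_l/(8d)$, and so $\lambda_{l+1}\ge D_l/(10d)$ because $\eta\le1/4$. Using (7) again, $D_{l+1}\le(1-\eta/20)D_l$.

Let $k_{\rm h}$ and $k_{\rm p}$ count the two kinds, and put $\Gamma=\log(2\|C\|_1/\varepsilon)$. Since $D_k\ge\varepsilon$, we have $k_{\rm p}\le20\Gamma/\eta$.

By (7), $d\eta\lambda_k\le D_{k-1}\le2\|C\|_1$. Together with Lemma A.1, this yields

$$\gamma\ell\,(1+\eta/3)^{k_{\rm h}}(1+\eta)^{-k_{\rm p}}\le\lambda_k\le\frac{2\|C\|_1}{d\eta}.$$

Now $\varepsilon/(d\eta\gamma\ell)=80(L+1)^3/(\eta^3\ell)\le(4L)^9$ and $\log(1+\eta/3)\ge\eta/4$. Taking logarithms gives $\eta k_{\rm h}/4\le21\Gamma+9\log(4L)$. Hence

$$k=1+k_{\rm h}+k_{\rm p}\le1+416L^2\log(8L\|C\|_1/\varepsilon).$$

The logarithm exceeds $2$. For $k$ as in the theorem it follows that $\Delta_k\le D_{k-1}<\varepsilon$. The bound on $|F_0^\star-F_\gamma(u^{(k)})|$ then follows from (6). ∎

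## B Proof of the trap dichotomy

We use Hoffman's (1952) lemma. For every matrix $B$ there is a constant $H$ such that, whenever $\{v:Bv\le c\}$ is nonempty, every $v$ lies within distance $H\|(Bv-c)_+\|_\infty$ of that set. The constants $M$ below may change from line to line, and do not depend on $\gamma$ or $k$.

**Proof of Theorem 4.1(a).** Let $S$ be the consistent set of the trap, and let $\bar x^j\in\mathcal C_j$ have support $S$. Fix $\bar x\in P$ and put $a^0=\log x(u^{(0)})$. For every $u$,

$$\langle b,u\rangle-\langle b,u^{(0)}\rangle=\gamma\langle\bar x,\log x(u)-a^0\rangle.\tag{8}$$

Call a family of positive vectors *controlled* if it is bounded and its coordinates in $S$ are bounded away from zero. For each $j$, this is equivalent to $\mathrm{KL}(\bar x^j|\cdot)$ being bounded on the family. By (1), a projection $x\mapsto x^+$ sends a controlled family to a controlled family, with $\mathrm{KL}(x^+|x)$ bounded. The quantity

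$$\langle\bar x,\log x^+-\log x\rangle=\mathrm{KL}(x^+|x)+\|x^+\|_1-\|x\|_1$$

is then bounded too.

Apply this to the $J$ projections of a sweep, starting from the controlled family $\{x:0<x\le z,\ x_S=z_S\}$. Consider the polyhedron

$$K=\{a\in a^0+\operatorname{range}A^\top:\ a\le\log z,\ a_S=\log z_S\},$$

which contains $a^0$. For $a\in K$, the point $\Psi(a)$ lies in $a^0+\operatorname{range}A^\top$ and violates the other constraints of $K$ by at most $M$. Also $|\langle\bar x,\Psi(a)-a\rangle|\le M$.

The Hoffman constant of $K$ depends only on $A$ and $S$. We can therefore choose $a^1,a^2,\ldots\in K$ with

$$\|a^{l+1}-\Psi(a^l)\|_\infty\le M,\qquad|\langle\bar x,a^{l+1}-a^l\rangle|\le M.$$

Telescoping gives

$$\|\Psi^k(a^0)-a^k\|_\infty\le\sum_{l<k}\big\|\Psi^{k-1-l}(\Psi(a^l))-\Psi^{k-1-l}(a^{l+1})\big\|_\infty\le M\sum_{l<k}\Lambda_l.$$

By (8), $\langle b,u^{(k)}\rangle\le\langle b,u^{(0)}\rangle+M\gamma\sum_{l<k}(1+\Lambda_l)$. The claim follows from $F_\gamma(u)\le\langle b,u\rangle+\gamma\|z\|_1$ and $F_\gamma^\star\ge F_0^\star$. ∎

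**Proof of Theorem 4.1(b).** Since $x(u^{(0)})\le z$, we have $F_\gamma(u^{(0)})\ge\langle b,u^{(0)}\rangle$. By (2), $\Delta_0\le M_0$ for a constant $M_0$. The vectors $x_\gamma$ are bounded, because $\langle C,x_\gamma\rangle\le F_\gamma^\star$ and the program has bounded sublevel sets.

It suffices to find $M$ such that, from any $u$ whose gap $\Delta$ lies in $[M\gamma,M_0]$, the next $d+1$ sweeps gain at least $\Delta/M$. Suppose there is no such $M$. Then there is a sequence of pairs $(\gamma,u)$ with $\Delta\le M_0$, with $R=\Delta/\gamma\to\infty$, and with gain $o(\Delta)$ over $d+1$ sweeps. All limits below are along this sequence or a subsequence.

Let $x^\tau$ be the iterate after $\tau$ projections, for $0\le\tau\le(d+1)J$. By (1), $\mathrm{KL}(x^\tau|x^{\tau-1})=o(R)$. By (2) and the inequality $\mathrm{KL}(x_\gamma|x)\ge\|x\|_1/2-\|x_\gamma\|_1\log2$, we have $\|x^\tau\|_1=O(R)$.

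We may thus assume that each $-R^{-1}\log x^\tau$ converges in $[0,\infty]^d$. Let $S_\tau$ be the zero set of its limit. Suppose that step $\tau\ge1$ projects onto $\mathcal C_j$.

*Step 1: $S_\tau$ is the support of a vector of $\mathcal C_j$.* For some $c>0$, eventually $x^\tau\le e^{-cR}$ off $S_\tau$ and $x^\tau\ge e^{-cR/2}$ on $S_\tau$. Setting the coordinates outside $S_\tau$ to zero leaves a residual $O(e^{-cR})$ in $A_jx=b_j$. In the limit, this shows that $b_j$ lies in the span of the columns indexed by $S_\tau$. The residual can therefore be cancelled by a correction of size $O(e^{-cR})$ supported in $S_\tau$. Eventually this correction preserves positivity on $S_\tau$. Fix one resulting vector $x'$.

*Step 2: $S_\tau\subset S_{\tau-1}$.* Let $I=S_\tau\setminus S_{\tau-1}$ and $h=\log x^\tau-\log x^{\tau-1}\in\operatorname{range}A_j^\top$. Then $h_i\ge cR$ on $I$ for some $c>0$, and $h_i=o(R)$ on $S_\tau\cap S_{\tau-1}$.

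For $i\in I$ we have $x_i^\tau(h_i-1)\le\mathrm{KL}(x^\tau|x^{\tau-1})=o(R)$, so $x_i^\tau\to0$. Finitely generated cones are closed, so some fixed $x''\in\mathcal C_j$ is supported in $S_\tau\cap S_{\tau-1}$. Then

$$0=\langle x'-x'',h\rangle=\sum_{i\in I}x_i'h_i+o(R),$$

which forces $I=\emptyset$.

*Step 3: contradiction.* The sets $S_\tau$ decrease strictly at most $d$ times. During one of the $d+1$ sweeps they therefore all equal one set $S$, which is consistent by Step 1.

Let $x=x(v)$ be the iterate at the end of that sweep. Since $\sigma(v)=\gamma\log(z/x)$, the vector $v$ violates the system $\sigma\ge0$, $\sigma_S=0$ by $o(\Delta)$. These violations tend to zero, so the system is solvable by Farkas' lemma. By Hoffman's lemma, it has a solution $v'$ within $o(\Delta)$ of $v$. There is no trap, so $\langle b,v'\rangle=F_0^\star$. Consequently

$$(1-o(1))\Delta=F_\gamma^\star-F_\gamma(v)=o(\Delta)+\gamma\|x\|_1.$$

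We may thus assume that $x/R\to r$, where $r\ge0$, $\|r\|_1=1$, and $r$ is supported in $S$. Since $\mathrm{KL}(x^\tau|x^{\tau-1})\ge\|\sqrt{x^\tau}-\sqrt{x^{\tau-1}}\|_2^2$, every $x^\tau/R$ has the same limit $r$. Hence $A_jr=0$ for all $j$, and $\langle C,r\rangle=\langle\sigma(v'),r\rangle=0$. So $r$ is a recession direction of the solution set, which was assumed bounded. ∎

## C Proof of the lower bound for lifts

Let $\mathrm{MATCH}(H)$ indicate whether the bipartite graph $H\subset[n]\times[n]$ has a perfect matching. Cavalar et al. (2025, Theorem 1) prove that every monotone circuit for this function has size at least $2^{n^{1/3-o(1)}}$.

**Proof of Theorem 4.2.** Take a lift of size $N$. For a graph $H$, let $C=1-\mathbf 1_H$. The lifted cost $\Pi^\top C$ is nonnegative, so the zero dual vector is feasible. Its slack vanishes on

$$T(H)=\{i:\ \text{every }e\text{ with }\Pi_{ei}>0\text{ belongs to }H\}.$$

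Membership of each $i$ in $T(H)$ is an AND of edge variables. Let $\varphi(H)=1$ if $T(H)$ contains a consistent set, and $\varphi(H)=0$ otherwise.

To compute $\varphi$, start from $T(H)$ and apply the propagation maps cyclically for $\tilde d+1$ rounds. Output the AND of all the returned bits. A consistent subset of $T(H)$ survives every map, and makes every bit equal to $1$.

Conversely, suppose that all the bits equal $1$. The sets decrease, so some round leaves the current set $T$ unchanged. Averaging vectors within each block then gives a vector of that block with support exactly $T$, so $T$ is consistent. Thus $\varphi$ has a monotone circuit of size $O(n^2N+N^2)$.

If $H$ has a perfect matching, any preimage of its permutation matrix in $\tilde P$ has zero cost. The support of that preimage is a consistent subset of $T(H)$. Hence $\varphi\ge\mathrm{MATCH}$.

For a suitable $N(n)=\exp(n^{1/3-o(1)})$ and $N\le N(n)$, the circuit is too small to compute $\mathrm{MATCH}$. Some $H$ without a perfect matching therefore has $\varphi(H)=1$. For its cost, $F_0^\star\ge1$ by Birkhoff's theorem, so the zero dual vector is a trap. Theorem 4.1(a) completes the proof. ∎

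## D Proofs for assignment and graph $W_1$

**Lemma D.1 (Margin of a unimodular system).** If $A$ is totally unimodular and $Qb$ is integral for an integer $Q\ge1$, then $\delta=1/(JQ\sqrt m\,\|A\|_2)$ is a margin. One may thus take $L=\lceil2J^2Q\sqrt{md}\,\|A\|_2\rceil$.

*Proof.* A point $\xi$ at distance less than $\delta$ from every set $\{A_jx=b_j\}$ satisfies $\|A\xi-b\|_1<1/Q$. The minimum of $Q\|Ax-b\|_1$ over a face of the cube is the value of a linear program in $Qx$ and slack variables, with integer data and the totally unimodular matrix $(A,I,-I)$. It is an integer, so it vanishes on any face containing $\xi$. ∎

**Proof of Corollary 5.1.**

*Part 1.* Here $J=2$, $d=n^2$, $m=2n$, $\|A\|_2=\sqrt{2n}$ and $Q=1$, so $L=16n^2$. It remains to bound the size.

Given $T$, a *selection* for a row of the assignment matrix chooses, for each entry $i$ of that row, some $\xi_i$ with $(i,\xi_i)\in T$. Solutions of the corresponding part of block 1 are the marginals of random selections whose sum has mean $1$. This gives two criteria.

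- The row is solvable exactly when there is a selection with sum at most $1$ and one with sum at least $1$.
- Some solution charges $(i,\xi)\in T$ exactly when a selection through $(i,\xi)$ has sum $1$, or there are selections with sums strictly on both sides of $1$.

Dynamic programming over the at most $nL+1$ possible partial sums computes these conditions with monotone circuits of polynomial size. Block 1 is solvable when all its rows are.

Block 2 is treated in the same way with columns, except that $y=0$ is always available. Neither block constrains $s$. Block 3 is always solvable. It returns $T$ if $T$ contains $s$ and some $(i,\xi)$ for every $i$, and it returns $\emptyset$ otherwise.

*Part 2.* After the rows $f_e-g_e$ are negated, the matrix of (4) is the incidence matrix of a directed graph, so it is totally unimodular. It has $d=2p$, $m\le2p$ and $\|A\|_2^2\le4n$.

Halve the masses. Optimal flows are acyclic, so their entries are at most $1/2$ and the unit box does not change the value. Adding $1/4$ on every arc gives a feasible point in the open cube. Lemma D.1 gives $L=O(Qp\sqrt n)$.

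*Part 3.* By duality, $W_1$ is the maximum of $\langle q,\phi\rangle$ subject to $\phi_i-\phi_j+a_e=w_e$ and $a_e\ge0$ for every arc $e=(i,j)$. This system is totally unimodular, and $q$ appears only in the cost.

Some optimal solution lies in the box $[0,2nQ]^{n+p}$, and the feasible point $\phi\equiv1$, $a=w$ is interior to it. Rescale by $2nQ$, take one row per block, and apply Lemma D.1 and Theorem 3.1. ∎

**Proof of Theorem 5.1.** Let $v$ and $U$ be the multipliers of the two blocks of (4). The two slacks of an arc $e=(i,j)$ are

$$w_e/2-v_i-U_e\qquad\text{and}\qquad w_e/2+v_j+U_e.$$

Block 2 sets $U_e=-(v_i+v_j)/2$, up to a constant depending only on the data. Block 1 then finds each new $v_i$ from a scalar equation whose left side increases with the new $v_i$ and decreases with the old $v$. The update of $v$ is thus order-preserving and commutes with adding constants. Such a map does not increase the oscillation of differences, so the split is non-expansive.

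A consistent set contains the same arcs in both copies. A set $S$ of arcs is consistent exactly when:

- every source has an outgoing arc in $S$;
- every sink has an incoming arc in $S$;
- every other vertex has both or neither.

*(a)* Let $o$ be the separating vertex. Suppose that the slack of a dual feasible vector vanishes on a consistent set $S$. Then $v_i-v_j=w_e>0$ on the arcs of $S$, so $S$ is acyclic.

A maximal path in $S$ from a source ends at a sink, and so passes through $o$. Likewise, every sink is reached from $o$ within $S$. Routing all the mass through $o$ gives a feasible flow supported in $S$. By complementary slackness the dual vector is optimal, so there is no trap. The costs are positive, so the solution set is bounded and Theorem 4.1(b) applies.

*(b)* By Menger's theorem, there are two vertex-disjoint paths from sources to sinks. Orient them towards the sinks. While some source or sink is uncovered, join it to the current forest by a path with the fewest edges. Orient this path away from it if it is a source, and towards it if it is a sink. The result is a consistent oriented forest $S$ with two trees.

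Choose $v$ with $v_i-v_j=1$ on the arcs of $S$. Give the edges of the forest length $1$, and every other edge $\{i,j\}$ length $1+|v_i-v_j|$. With $U_e=-(v_i+v_j)/2$, the slack is nonnegative and vanishes exactly on $S$.

By hypothesis, $q$ has nonzero sum on each tree, so no feasible flow is supported in $S$. Hence $(v,U)$ is not optimal, and it is a trap. Theorem 4.1(a) applies. ∎
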